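# Reducing Multiple-unicast to Network Error Correction: The Probability of Error at Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Langberg and Kliewer reduce a network coding problem with $k$ unicast sessions to a single-unicast network error correction problem with at most one jammed edge, whose capacity need not be achievable. We ask how small the probability of error of long codes of rate $k$ can be in these networks. We show that it lies between $\sigma/(\sigma+1)$ and $\tau/(\tau+1)$. Here $\tau$ is the least number of unicast terminals that must be given all other messages for a linear solution to exist, and $\sigma$ is the least number for which arbitrary codes succeed with non-vanishing probability. The bounds meet for all two-session networks with integer capacities. They also meet for the known unachievability example, where the answer is $k/(k+1)$, and no network of the construction with capacity $k$ has a larger value. The reduction tolerates every error probability below the sharp threshold $1/2$, with a loss independent of $k$. Finally, for each fixed $k\ge2$, no algorithm that always halts can separate the networks of capacity $k$ with value $0$ from those with value $k/(k+1)$.

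## I. Introduction

Suppose that a source sends a message to a terminal across a network of noiseless channels, one of which may be overwritten by an adversary. If all channels have equal capacity and all are exposed, the capacity is given by a cut-set bound and is attained by linear codes [4]. With unequal capacities or other adversaries, linear codes can be insufficient [5], [6]. Optimal code sizes against an adversary restricted to certain edges are known for several particular networks [7], [8].

Huang, Ho, Langberg and Kliewer [2] associate an error correction problem $\mathcal I_c$ with every $k$-session multiple-unicast problem $\mathcal I$. Huang, Langberg and Kliewer [1] prove that a rate-$k$ code for $\mathcal I_c$ with error probability $\epsilon$ yields a unit-rate code for $\mathcal I$ with error probability at most $6k\epsilon$; see also [3]. They also give an example in which $\mathcal I_c$ has capacity $k$ although $\mathcal I$ is infeasible, so that the error probability at capacity cannot vanish. Their arguments place it between $1/(6k)$ and $1-2^{-k}$.

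In this paper we ask what this probability is and which property of $\mathcal I$ it measures. Call a terminal of $\mathcal I$ *informed* if its decoder is given all messages except its own. We show that if $d$ informed terminals suffice for a linear solution of $\mathcal I$, then error probability $d/(d+1)$ can be approached in $\mathcal I_c$. If with fewer than $d$ informed terminals the success probability of all codes tends to zero, then $d/(d+1)$ is optimal. The converse is a sphere-packing argument. The matching code packs the spheres almost perfectly by using a determinant as its syndrome.

These bounds sharpen both results of [1]. For $\epsilon<1/2$ the loss $6k\epsilon$ becomes $4\epsilon(1-\epsilon)$, and the threshold $1/2$ cannot be raised. In the example the answer is $k/(k+1)$. Equivalently, the best codes give up $\log_2(k+1)+o(1)$ bits, where the code of [1] gives up $k$. The same number of bits suffices, along a sequence of lengths, whenever $\mathcal I_c$ has capacity $k$, and we show that this happens exactly when every session has min-cut at least one.

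Since a max-flow computation decides whether the capacity is $k$, one may hope to compute the error probability as well. We show that even its two extreme values cannot be separated by an algorithm. Undecidability is known for zero-error network coding [12], [13] and for membership in the almost entropic cone [14]. Here the capacity is known, and undecidability persists across the largest possible gap.

## II. Models

### A. Multiple-unicast Network Coding

Networks are finite, directed and acyclic, with rational edge capacities $c_e$. We consider only lengths $n$ for which all $nc_e$ are integers, and write $q=2^n$ and $[q]=\{1,\dots,q\}$. In a code of length $n$, edge $e$ carries $nc_e$ bits, which are a deterministic function of the inputs of its tail.

A problem $\mathcal I$ consists of a network $\mathcal N$ and distinct nodes $s_1,t_1,\dots,s_k,t_k$. Source $s_i$ holds a message $M_i$ required by terminal $t_i$. The messages are independent and uniform on $[q]$, so all rates equal one.

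For $D\subseteq[k]$, let $\mathcal I^D$ be the problem in which the decoder of each $t_i$ with $i\in D$ is also given $(M_u)_{u\ne i}$. This side information is used only in decoding. Let $p_n(D)$ be the largest probability, over codes of length $n$, that all terminals of $\mathcal I^D$ decode correctly. We call $\mathcal I^D$

- *feasible* if $\limsup_n p_n(D)=1$;
- *weakly feasible* if $\limsup_n p_n(D)>0$;
- *linearly feasible* if, for some finite field and some $h\ge1$, it has a zero-error linear code with $h$ symbols per message and at most $hc_e$ symbols on each edge $e$.

Let $\sigma$ be the least $|D|$ for which $\mathcal I^D$ is weakly feasible, and $\tau$ the least $|D|$ for which it is linearly feasible. Each equals $\infty$ if no such $D$ exists.

### B. Single-source Single-terminal Network Error Correction

The problem $\mathcal I_c$ of [1], [2] adds to $\mathcal N$ a source $s$, a terminal $t$, and, for each $i\in[k]$, two nodes $A_i,B_i$ and six unit-capacity edges
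$$a_i:s\to A_i,\quad x_i,y_i:A_i\to B_i,\quad z_i:A_i\to s_i,\quad z_i':t_i\to B_i,\quad b_i:B_i\to t.$$
The adversary may change the signal on at most one edge, which may be any edge other than the $a_i$ and $b_i$. A message is *good* if $t$ decodes it correctly whatever the adversary does. The error probability of a code is the fraction of messages that are not good.

Let $\gamma_nq^k$ be the largest number of good messages in a code of length $n$. Then $\epsilon_n=1-\gamma_n$ is the least error probability at rate $k$. We study
$$\epsilon^*=\liminf_{n\to\infty}\epsilon_n.$$
Rate $k$ is feasible in the sense of [1] exactly when $\epsilon^*=0$. Since the good messages form a zero-error code, the capacity of $\mathcal I_c$ is $k+\limsup_n\frac1n\log_2\gamma_n\le k$.

## III. Error Probability and the Number of Informed Terminals

Our main result is as follows, with $\infty/\infty$ read as $1$.

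**Theorem 1.** *For every multiple-unicast problem $\mathcal I$, the corresponding problem $\mathcal I_c$ satisfies*
$$\frac{\sigma}{\sigma+1}\le\epsilon^*\le\frac{\tau}{\tau+1}.$$

We begin with the lower bound, which holds in a quantitative form at every length.

**Lemma 1.** *Let $j\ge0$ be an integer and $d=\min(j,k)$. If $\gamma_n>1/(j+2)$, then some $D$ with $|D|=d$ satisfies*
$$p_n(D)\ge (j+1)^{-d}\binom kd^{-2}\left(\frac{(j+2)\gamma_n-1}{j+1}\right)^2 .$$

Fix a code with $\gamma_nq^k$ good messages. Write $e(m)$ for the signal on edge $e$ when $m$ is sent and no error occurs. The tuples $\mathbf a(m)=(a_i(m))_i$ and $\mathbf b(m)=(b_i(m))_i$ are carried by cuts, so each is injective on good messages.

Let $O_i(m)$ be the set of values that $b_i$ can take when $m$ is sent and at most one of $x_i,y_i,z_i'$ is corrupted. Such an error changes no $b_u$ with $u\ne i$. Hence at least
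$$S(m)=1+\sum_{i=1}^k\bigl(|O_i(m)|-1\bigr)$$
received tuples are decoded to a good message $m$, and so
$$\sum_{m\text{ good}}S(m)\le q^k. \tag{1}$$

The proof of Lemma 1 uses the following observation, which rests on the attack in [2, Lemma 4].

**Lemma 2.** *Let $m,m'$ be good messages with $z_i'(m)=z_i'(m')$.*

*(a) If $|O_i(m)|=|O_i(m')|=1$, then $b_i(m)=b_i(m')$.*

*(b) If $b_u(m)=b_u(m')$ for all $u\ne i$, then $m=m'$.*

*Proof.* Node $B_i$ receives $(x_i(m'),y_i(m),z_i'(m))$ in two situations: $m$ is sent and $x_i$ is set to $x_i(m')$, or $m'$ is sent and $y_i$ is set to $y_i(m)$. Thus $O_i(m)$ meets $O_i(m')$, which gives (a). Under the hypothesis of (b), terminal $t$ receives the same tuple in both situations. ∎

*Proof (of Lemma 1).* Let $g$ be the number of good messages with $S(m)\le j+1$. By (1), $g+(j+2)(\gamma_nq^k-g)\le q^k$, so
$$g\ge\frac{(j+2)\gamma_n-1}{j+1}\,q^k .$$
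Each such message has $|O_i(m)|>1$ for at most $d$ indices. Therefore there are a set $D$ of size $d$ and a set $\mathcal H$ of at least $g/\binom kd$ good messages such that, for $m\in\mathcal H$,
$$|O_i(m)|=1\quad(i\notin D),\qquad |O_i(m)|\le j+1\quad(i\in D).$$
By Lemma 2(a), for $i\notin D$ there is a function $\psi_i$ with $\psi_i(z_i'(m))=b_i(m)$ on $\mathcal H$.

Let $L_i(\alpha)$ be the set of outputs of $B_i$ when $a_i$ carries $\alpha$, the edges $x_i,y_i$ are intact, and $z_i'$ is arbitrary. Then
$$b_i(m)\in L_i(a_i(m))\subseteq O_i(m).$$
Put $\Pi_i(\beta)=\{\alpha:L_i(\alpha)=\{\beta\}\}$. For fixed $i$ these sets are disjoint, so $\sum_\beta|\Pi_i(\beta)|\le q$. Choose $\rho_i(\alpha)\in L_i(\alpha)$ and $\pi_i(\beta)\in\Pi_i(\beta)$ uniformly and independently for all $i,\alpha,\beta$, with $\pi_i(\beta)$ arbitrary if $\Pi_i(\beta)$ is empty.

We define a code for $\mathcal I^D$. Source $s_i$ treats $M_i$ as the signal on $a_i$ and computes $z_i$. The edges of $\mathcal N$ keep their encoders, and $t_i$ computes $z_i'$. The decoders are as follows.

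- If $i\notin D$, then $t_i$ outputs $\pi_i(\psi_i(z_i'))$.
- If $i\in D$, then $t_i$ looks for a good $m$ with $z_i'(m)=z_i'$ and $b_u(m)=\rho_u(M_u)$ for all $u\ne i$, and outputs $a_i(m)$. By Lemma 2(b) there is at most one such $m$.

Suppose the message tuple is $\mathbf a(m)$ with $m\in\mathcal H$. For $i\notin D$ we have $a_i(m)\in\Pi_i(b_i(m))$ and $\rho_i(a_i(m))=b_i(m)$. Thus all terminals are correct provided that $\pi_i(b_i(m))=a_i(m)$ for $i\notin D$ and $\rho_i(a_i(m))=b_i(m)$ for $i\in D$. This has probability at least $(j+1)^{-d}/\nu(m)$, where
$$\nu(m)=\prod_{i\notin D}|\Pi_i(b_i(m))|.$$
Since $\mathbf b$ is injective,
$$\sum_{m\in\mathcal H}\nu(m)\le\sum_{\boldsymbol\beta\in[q]^k}\ \prod_{i\notin D}|\Pi_i(\beta_i)|\le q^k.$$
By the Cauchy–Schwarz inequality, $\sum_{m\in\mathcal H}1/\nu(m)\ge|\mathcal H|^2/q^k$. Since $\mathbf a$ is injective, some choice of the $\rho_i$ and $\pi_i$ succeeds on at least $(j+1)^{-d}|\mathcal H|^2/q^k$ of the $q^k$ message tuples. ∎

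Next we construct codes. The code of [1] reserves a bit on each $b_i$ to announce an attack on that branch. In our code the attack shows in a determinant of the received data.

**Lemma 3.** *If $\mathcal I^D$ is linearly feasible, then $\limsup_n\gamma_n\ge1/(|D|+1)$.*

*Proof.* Relabel so that $D=[d]$, and take a linear code whose messages are column vectors $X_i$ of length $h$. By omitting the side information terms from its decoder, $t_i$ can compute
$$Z_i=X_i+\sum_{u\ne i}\Theta_{iu}X_u$$
from its incoming edges alone. Here the $\Theta_{iu}$ are fixed matrices, equal to zero for $i>d$. The same coefficients work over any finite extension $\mathbb F$ of the field. Let $\omega$ generate $\mathbb F^*$. Put $\Lambda_i=\operatorname{diag}(\omega^i,1,\dots,1)$ for $i\le d$ and $\Lambda_i=I$ for $i>d$.

Run the code $N\ge kh$ times, so that $X_i\in\mathbb F^{h\times N}$. Stack these blocks into a $kh\times N$ matrix $X$, and let $X^\circ$ consist of its first $kh$ columns. With $r=\lfloor(|\mathbb F|-1)/(d+1)\rfloor$, the codebook is
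$$\mathcal C=\bigl\{X:\det X^\circ=\omega^{(d+1)v}\text{ for some integer }0\le v<r\bigr\}.$$
Edges $a_i,x_i,y_i,z_i$ carry $X_i$, and $z_i'$ carries $\Lambda_iZ_i$. If $x_i$ and $y_i$ agree, $B_i$ forwards their common value. Otherwise it forwards $z_i'$.

The terminal receives $X$ unless the error is on $x_i$ or $y_i$ for some $i\le d$. In that case it receives $T_iX$, where $T_i$ differs from the identity only in block row $i$ and has diagonal block $\Lambda_i$ there. Setting $T_0=I$, the received matrix is always $T_iX$ for some $0\le i\le d$, and
$$\det\,(T_iX)^\circ=\omega^{(d+1)v+i}.$$
The exponent is less than $|\mathbb F|-1$, so the determinant reveals $i$. The terminal applies $T_i^{-1}$ and recovers $X$.

All nonzero determinants are equally frequent, so
$$\frac{|\mathcal C|}{|\mathbb F|^{khN}}=\frac r{|\mathbb F|-1}\prod_{u=1}^{kh}\bigl(1-|\mathbb F|^{-u}\bigr). \tag{2}$$
This does not depend on $N$ and tends to $1/(d+1)$ as $|\mathbb F|\to\infty$.

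It remains to pass to bits. Fix an admissible length $n_0$, and let $n$ be its least multiple with $2^n\ge|\mathbb F|^{hN}$. The code then fits on every edge, with unused symbols inside $\mathcal N$ treated as zero. Every real $\theta$ satisfies $\liminf_N(\lceil N\theta\rceil-N\theta)=0$. Taking $\theta=h\log_2|\mathbb F|/n_0$ shows that $|\mathbb F|^{hN}/2^n\to1$ along a subsequence. Hence $\limsup_n\gamma_n$ is at least the quantity in (2). ∎

*Proof (of Theorem 1).* Lemma 3 gives the upper bound. If $0\le j<\sigma$, then $p_n(D)\to0$ for every $D$ of size $\min(j,k)$, so Lemma 1 gives $\limsup_n\gamma_n\le1/(j+2)$. Take $j=\sigma-1$ if $0<\sigma<\infty$, and let $j\to\infty$ if $\sigma=\infty$. ∎

The case $j=0$ of Lemma 1 removes the factor $k$ from the reduction of [1].

**Corollary 1.** *At every length, $\epsilon_n\le1-p_n(\emptyset)$. If $\epsilon_n<1/2$, then also $1-p_n(\emptyset)\le4\epsilon_n(1-\epsilon_n)$.*

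*Proof.* The first inequality is the scheme of [2]: $z_i'$ carries the estimate of $M_i$, the other edges leaving $s$ and $A_i$ carry the messages, and $B_i$ takes a majority. The second is the bound $p_n(\emptyset)\ge(1-2\epsilon_n)^2$ of Lemma 1. ∎

At the other extreme, informing every terminal identifies the networks of capacity $k$.

**Corollary 2.** *If the min-cut from $s_i$ to $t_i$ in $\mathcal N$ is at least one for every $i$, then $\mathcal I_c$ has capacity $k$ and $\epsilon^*\le k/(k+1)$. Otherwise its capacity is less than $k$ and $\epsilon^*=1$.*

*Proof.* In the first case we use the algebraic method of [9]. Choose $h$ with all $hc_e$ integral, and split each edge $e$ into $hc_e$ edges carrying one symbol each. Let each $t_i$ output $h$ linear combinations of its inputs, and regard all coding coefficients as indeterminates over $\mathbb F_2$. There are $h$ edge-disjoint paths from $s_i$ to $t_i$, so the transfer matrix from $M_i$ to the output of $t_i$ has a nonzero determinant polynomial. Over a large extension field, some assignment makes all $k$ determinants nonzero. Informed terminals can then decode. Thus $\tau\le k$ and $\epsilon^*\le k/(k+1)$, which also shows that the capacity is $k$.

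Now suppose some pair has a cut of capacity $\mu<1$. With the other messages fixed, its terminal sees at most $q^\mu$ different inputs, so $p_n(D)\le q^{\mu-1}$ for every $D$. Lemma 1 with $j+1=\lceil2/\gamma_n\rceil\le3/\gamma_n$ gives
$$q^{\mu-1}\ge(\gamma_n/3)^k\,4^{-k}\,(\gamma_n/2)^2.$$
Hence $\gamma_n$ decays exponentially in $n$. ∎

## IV. Exact Values of the Error Probability

We now evaluate $\epsilon^*$ on two classes of networks. In the network $\mathcal N_{k,c}$, each source has a unit edge to the tail of one shared edge of capacity $c$, and the head of that edge has a unit edge to each terminal. The example of [1] is $\mathcal N_{k,1}$.

**Theorem 2.** *For integers $1\le c<k$, the problem $\mathcal I_c$ built on $\mathcal N_{k,c}$ has capacity $k$ and*
$$\epsilon^*=\frac{k-c+1}{k-c+2}.$$
*For $\mathcal N_{k,1}$, moreover, $\bigl|\epsilon_n-\frac k{k+1}\bigr|\le k\,2^{-n-1}$ at every length $n$.*

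*Proof.* Sending $M_1,\dots,M_{c-1}$ and $M_c+\dots+M_k$ on the shared edge shows that $\tau\le k-c+1$. If $|D|\le k-c$, we may assume that $t_1,\dots,t_c$ are uninformed. Fix $M_{c+2},\dots,M_k$. When decoding succeeds, the shared edge determines $M_1,\dots,M_c$, and then also $M_{c+1}$, whether or not $t_{c+1}$ is informed. Thus $p_n(D)\le1/q$. So $\sigma=\tau=k-c+1$, and Theorem 1 gives the first claim.

Now let $c=1$. Fix $i$ and some $u\ne i$. By Lemma 2, a good message with $|O_i(m)|=1$ is determined, among such messages, by the signal on the shared edge and the $k-2$ signals $b_v(m)$, $v\ne i,u$. There are therefore at most $q^{k-1}$ such messages. By (1),
$$(k+1)\gamma_nq^k-kq^{k-1}\le q^k,$$
so $\gamma_n\le\frac1{k+1}+\frac1q$.

For the other direction, view $n$-bit strings also as integers. Use the tuples $(X_1,\dots,X_k)$ for which $X_0=X_1\oplus\dots\oplus X_k$ is strictly larger than each of $X_1,\dots,X_k$. Edges $a_i,x_i,y_i,z_i$ carry $X_i$, every $z_i'$ carries $X_0$, and $B_i$ acts as in Lemma 3. The terminal places the xor of its inputs in position $0$. The result is $(X_0,\dots,X_k)$, with positions $0$ and $i$ exchanged if $x_i$ or $y_i$ was attacked. The terminal decodes by exchanging the largest entry back into position $0$.

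Of the $q^k$ tuples $(X_0,\dots,X_k)$ with zero xor, at most $\binom{k+1}2q^{k-1}$ have a repeated entry. By symmetry, a fraction $1/(k+1)$ of the others are codewords. Hence $\gamma_n\ge\frac1{k+1}-\frac k{2q}$. ∎

Add a unit edge from $s_1$ to $t_2$ to $\mathcal N_{2,1}$. With $M_1+M_2$ on the shared edge, only $t_1$ needs to be informed. The argument above still gives $p_n(\emptyset)\le1/q$. Thus $\epsilon^*=1/2$, although codes for $\mathcal I$ succeed with exponentially small probability. This shows that the threshold in Corollary 1 cannot be raised.

**Corollary 3.** *If $k=2$ and all capacities are integers, then $\epsilon^*=\tau/(\tau+1)\in\{0,\frac12,\frac23,1\}$.*

*Proof.* By Corollary 2 we may assume that both pairs are connected. We use the following theorem [10], [11]; see also [15]. An acyclic two-unicast problem with integer capacities and both pairs connected is linearly feasible unless deleting one unit edge separates $s_1$ from $t_1$, separates $s_2$ from $t_2$, and separates at least one source from the other terminal. In the exceptional case, the signal on that edge determines both messages whenever decoding succeeds, so the success probability is at most $1/q$.

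Each $\mathcal I^D$ is itself such a problem: move each informed decoder to a new node fed by large edges from its terminal and from the other source. Hence $\sigma=\tau$. ∎

## V. Undecidability of the Error Probability at Capacity

By Corollary 2, every $\mathcal I_c$ of capacity $k$ has $0\le\epsilon^*\le k/(k+1)$. We show that the endpoints cannot be told apart.

**Theorem 3.** *Fix $k\ge2$, and consider the $k$-session problems $\mathcal I$ with rational capacities for which $\mathcal I_c$ has capacity $k$. No algorithm halts on all of them, accepts those with $\epsilon^*=0$, and rejects those with $\epsilon^*=k/(k+1)$.*

The proof combines two reductions.

**Lemma 4.** *From any multiple-unicast problem $\mathcal J$ and any $k\ge2$, one can construct a $k$-session problem $\mathcal I$ such that $\mathcal I_c$ has capacity $k$, with $\epsilon^*=0$ if $\mathcal J$ is feasible and $\epsilon^*=k/(k+1)$ if $\mathcal J$ is not weakly feasible.*

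**Lemma 5.** *From a finite presentation of a group $G$ and a word $w$, one can construct a multiple-unicast problem $\mathcal J$ that is feasible if $w$ has a nontrivial image in a finite quotient of $G$, and is not weakly feasible if $w=1$ in $G$.*

The construction for Lemma 4 adapts the two-unicast gadget of [15], which is used with one informed terminal in [16]. Lemma 5 is a variant of the word problem encodings of [13], [14]. We prove it directly by counting copies of a van Kampen diagram, an idea that appears in [18].

We describe networks by their signals. A signal *computed from* a list is carried by an edge whose tail receives that list and whose head relays the signal wherever it is used. Any processing by a relay can be absorbed into the receiving nodes. Along a sequence of codes of length $\ell\to\infty$, we write $f\gtrsim g$ for $f\ge g-O(1)$, and $Y\Rightarrow X$ for $H(X\mid Y)=O(1)$. We first record two facts.

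**Lemma 6.** *Let $X_r,Y_r$ be a fixed number of functions of $U\in[2^\ell]^\kappa$. The following are equivalent.*

*(a) There are sets $\Omega$ of density bounded away from zero on which each $X_r$ is a function of $Y_r$.*

*(b) There are distributions of $U$ with $H(U)\gtrsim\kappa\ell$ and $Y_r\Rightarrow X_r$ for every $r$.*

*Proof.* Given (a), take $U$ uniform on $\Omega$. Given (b), draw $\psi_r(y)$ from the law of $X_r$ given $Y_r=y$, independently for all $r,y$. Let $\Omega$ be the set of points of the support at which $\psi_r(Y_r)=X_r$ for all $r$. By Jensen's inequality,
$$\mathbb E|\Omega|=\mathbb E\,\frac{\prod_rP(X_r\mid Y_r)}{P(U)}\ge2^{H(U)-\sum_rH(X_r\mid Y_r)}.\qquad∎$$

Note that under (b), disjoint groups of coordinates of $U$ have mutual information $O(1)$.

**Lemma 7.** *If $H(E)\le\ell$, $I(Z;X,Y)=O(1)$, $I(Z;E,Y)\gtrsim\ell$ and $(E,Z)\Rightarrow X$, then $Y\Rightarrow X$.*

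*Proof.* We have $I(Z;E\mid Y)\gtrsim\ell$, so $(Y,Z)\Rightarrow E$, and hence $(Y,Z)\Rightarrow X$. Finally, $H(X\mid Y)\le H(X\mid Y,Z)+I(Z;X,Y)$. ∎

*Proof (of Lemma 4).* Let $\mathcal J$ have $\kappa$ sessions, and read the session indices of $\mathcal I$ modulo $k$. For each $i$ take a copy of $\mathcal J$ with capacities divided by $2\kappa$. For each $r\in[\kappa]$ add these signals, of capacity $1/(2\kappa)$:

- $P_{ir}$, computed at $s_i$;
- $X_{ir}$, computed at $s_{i+1}$ and delivered to source $r$ of copy $i$;
- $Y_{ir}$, computed at terminal $r$ of copy $i$;
- $E_{ir}$, computed from $(P_{ir},X_{ir})$;
- $W_{ir}$, computed from $(E_{ir},Y_{ir})$ and delivered to $t_i$;
- $V_{ir}$, computed from $(E_{ir},P_{ir})$ and delivered to $t_{i+1}$.

The $2\kappa$ paths through $P_{ir},E_{ir},W_{ir}$ and through $X_{i-1,r},E_{i-1,r},V_{i-1,r}$ form a unit flow from $s_i$ to $t_i$. By Corollary 2, $\mathcal I_c$ has capacity $k$ and $\epsilon^*\le k/(k+1)$.

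Suppose $\mathcal J$ is feasible. Split $M_i$ into the $2\kappa$ pieces $P_{ir},X_{i-1,r}$. Run a code for $\mathcal J$ in each copy, with $Y_{ir}$ the estimate of $X_{ir}$. Let each of $E_{ir},W_{ir},V_{ir}$ be the xor of its two inputs. All terminals decode when all estimates are correct. Thus $\mathcal I$ is feasible, and $\epsilon^*=0$ by Corollary 1.

Conversely, suppose $\mathcal I^D$ is weakly feasible and $i\notin D$. We show that $\mathcal J$ is weakly feasible. Take codes with success probability bounded away from zero, and put $\ell=n/(2\kappa)$. Let the message tuple be uniform on the set where decoding succeeds, so that its entropy is $\gtrsim kn$. We drop the index $i$ from the signals.

Terminal $t_i$ recovers $M_i$ from $2\kappa$ signals of $\ell$ bits each, so
$$I(M_i;E_r,Y_r)\ge I(M_i;W_r)\gtrsim\ell.$$
Terminal $t_{i+1}$ recovers $M_{i+1}$ from its $2\kappa$ signals and, at most, the other messages. Hence
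$$H(V_1,\dots,V_\kappa\mid M_i)\gtrsim\kappa\ell.$$
Given $M_i$, the signal $V_r$ is a function of $E_r$, which is a function of $X_r$. Therefore $H(X_1,\dots,X_\kappa)\gtrsim\kappa\ell$ and $H(E_r\mid M_i)\gtrsim\ell$, and
$$H(X_r\mid E_r,M_i)=H(X_r\mid M_i)-H(E_r\mid M_i)=O(1).$$
Since $(X_r,Y_r)$ is a function of $M_{i+1}$, Lemma 7 applies with $Z=M_i$ and gives $Y_r\Rightarrow X_r$. The $Y_r$ are obtained from $(X_1,\dots,X_\kappa)$ by a code of length $\ell$ for $\mathcal J$, so $\mathcal J$ is weakly feasible by Lemma 6.

Thus, if $\mathcal J$ is not weakly feasible, then $\sigma\ge k$, and $\epsilon^*=k/(k+1)$ by Theorem 1. ∎

*Proof (of Lemma 5).* Add a generator with a relation setting it equal to $w$, and triangulate the presentation complex. This gives a finite connected simplicial complex $K$ with fundamental group $G$, and a simple cycle $C$ representing $w$ through a vertex $v_0$.

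Introduce an $\ell$-bit message $U_v$ for each vertex, an $\ell$-bit signal $F_{uv}$ computed from $(U_u,U_v)$ for each edge, and an $\ell/2$-bit signal $R$ computed from $U_{v_0}$. Writing $Y\to X$ for the requirement that $X$ be a function of $Y$, we impose:

1. $(F_{uv},U_u)\to U_v$, for each edge and both orders of its endpoints;
2. $(F_e,F_{e'})\to F_{e''}$, for each ordering $e,e',e''$ of the sides of each triangle;
3. $(R,(F_e)_{e\in C})\to U_{v_0}$.

*Suppose $w$ has a nontrivial image $g$ in a finite quotient $\Gamma$.* The quotient map gives labels $g_{uv}=g_{vu}^{-1}\in\Gamma$ whose product is $1$ around each triangle and $g$ around $C$. Let the messages lie in the group algebra $\mathbb F_2[\Gamma]$, and put $F_{uv}=U_u+g_{uv}U_v$. The two orientations carry the same information, since $F_{vu}=g_{vu}F_{uv}$. Requirement 1 is clear. Requirement 2 holds because $F_{uv}+g_{uv}F_{vv'}=F_{uv'}$ on a triangle $uvv'$. Telescoping around $C$ yields $(1+g)U_{v_0}$. The kernel of $1+g$ has dimension $|\Gamma|/\operatorname{ord}(g)\le|\Gamma|/2$, so $R$ can supply the missing bits. All requirements therefore hold exactly, with $\ell=2|\Gamma|$ if we use the code twice.

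*Suppose $w=1$.* Let the requirements hold on a set $\Omega$ of message tuples of density $p$. By van Kampen's lemma there is a finite, connected, simply connected planar complex $\Delta$ with a map $\phi$ to $K$ that sends edges onto edges, faces onto triangles, and the boundary walk onto $C$. Number the vertices of $\Delta$ as $1,\dots,N$, and let $K$ have $\kappa$ vertices.

Draw $N$ independent uniform values for each message. By Jensen's inequality, applied once per coordinate, all $N^\kappa$ combinations lie in $\Omega$ with probability at least $p^{N^\kappa}$. Give vertex $x$ of $\Delta$ the $x$-th value drawn for $U_{\phi(x)}$. This is a uniformly random assignment. The map $\phi$ is injective on the vertices of each edge, of each face, and of the boundary. Hence at least $p^{N^\kappa}2^{N\ell}$ assignments are *admissible*, meaning that their restriction to each edge, each face and the boundary extends to a point of $\Omega$.

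An assignment gives a value of $F$ on each edge of $\Delta$, and a value of $R$ at the boundary vertex over $v_0$. Fix a spanning tree of $\Delta$. The remaining edges form a spanning tree of the planar dual, which we root at the outer face. Process the bounded faces from the leaves toward the root. At each face the two sides that do not lead to its parent are already known. So, for an admissible assignment, requirement 2 recovers all edge values from the $N-1$ values on the tree. Given also $R$, requirement 3 recovers one vertex value, and requirement 1 recovers the rest. There are thus at most $2^{(N-1/2)\ell}$ admissible assignments. This gives $p^{N^\kappa}\le2^{-\ell/2}$, so $p\to0$ as $\ell\to\infty$.

*Conversion to multiple-unicast.* We use two replacements, modeled on [17]. Each adds a new $\ell$-bit message $Z$ and a new $\ell$-bit signal $E$.

- Replace each requirement $Y\to F_{uv}$ by $(E,Y)\to Z$ and $(E,Z,U_u)\to U_v$, where $E$ is computed from $(F_{uv},Z)$.
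- While some message $X$ has two requirements $Y\to X$ and $Y'\to X$, replace them by $(E,Y)\to Z$ and $(E,Z)\to X$, where $E$ is computed from $(Y',Z)$.

The second replacement lowers the excess of requirements over messages by one. The process therefore ends with each message required exactly once, which is a multiple-unicast problem $\mathcal J$. Exact solutions extend by $E=F_{uv}\oplus Z$ and $E=X\oplus Z$, respectively.

It remains to check that condition (b) of Lemma 6 for the new requirements implies it for the old ones. In both replacements $Z$ has mutual information $O(1)$ with the old messages. In the first, $(E,Z,U_u)\Rightarrow U_v$ gives $H(E\mid Z)\gtrsim\ell$. As $E$ is a function of $(F_{uv},Z)$, we get $(E,Z)\Rightarrow F_{uv}$, and Lemma 7 gives $Y\Rightarrow F_{uv}$. In the second, Lemma 7 gives $Y\Rightarrow X$. Also $(Y',Z)\Rightarrow X$, and hence $Y'\Rightarrow X$. By Lemma 6, weak feasibility of $\mathcal J$ would make requirements 1–3 hold on sets of non-vanishing density, which is impossible when $w=1$. ∎

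*Proof (of Theorem 3).* Kharlampovich, Myasnikov and Sapir [19] prove that for every recursive function $f$ there is a finitely presented residually finite group whose word problem has time complexity at least $f$.

Suppose the algorithm exists, and compose it with Lemmas 5 and 4. The result halts on every presentation and word, so its running time is bounded by a nondecreasing recursive function $T$ of the input length. In a residually finite group, each word is either trivial or nontrivial in a finite quotient. The algorithm therefore solves the word problem of each finitely presented residually finite group in time $T(|w|^2)$ for all sufficiently long $w$. This contradicts [19]. ∎

## VI. Concluding Remarks

The construction of [1], [2] measures more than the feasibility of $\mathcal I$. Whenever $\sigma=\tau<\infty$, the odds of error at capacity, $\epsilon^*/(1-\epsilon^*)$, equal the number of terminals that need side information. Whenever $\mathcal I_c$ has capacity $k$, giving up $\log_2(k+1)+o(1)$ bits suffices for zero error along a sequence of lengths, and this bound is attained.

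Theorem 1 does not determine $\epsilon^*$ for every network. Its upper bound is not tight when $\mathcal I$ is feasible only with nonlinear codes, which can happen [17], [20]. We do not know whether $\epsilon^*=\sigma/(\sigma+1)$ always holds. By Corollary 1, this would imply that every weakly feasible multiple-unicast problem is feasible.
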